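\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand\Prog{\mathcal P}
\newcommand\Q{\mathcal Q}
\newcommand\R{\mathcal R}
\newcommand\K{\mathcal K}
\newcommand\N{\mathbb N}
\newcommand\Z{\mathbb Z}
\newcommand\ras{\twoheadrightarrow}
\newcommand\las{\twoheadleftarrow}
\newcommand\simplif{\Longleftrightarrow}
\newcommand\rec{\operatorname{rec}}
\newcommand\mv[1]{\langle #1\rangle}

\title{Diagrammatic confluence is complete for propositional
Constraint Handling Rules, up to auxiliary atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confluence of a Constraint Handling Rules (CHR) program is usually proved by
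closing finitely many critical peaks. Without termination, the known criteria
of this kind are only sufficient. We show that critical peaks always suffice
for propositional programs (no variables and no built-in constraints, that is,
Petri nets), provided auxiliary atoms may be introduced. Such a program is
confluent if and only if it has a finite refinement whose critical peaks are
decreasing when each step is labeled by a non-increasing linear weight of its
source. Three counterexamples delimit this result. Rule-labeling alone is
incomplete, even with auxiliary atoms and for terminating programs. Without
auxiliary atoms, no context-stable labeling that closes disjoint steps by
commutation gives a complete method, whatever derived rules are added.
Finally, completeness fails for programs with binary predicates.
\end{abstract}

\section{Introduction}

Constraint Handling Rules (CHR) is a concurrent language whose programs rewrite
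multisets of atoms \citep{Fru09}. The choice of the next rule is left open, so
one wants to know that any two computations from the same state can be brought
together again. This property is confluence.

A terminating program is confluent exactly when its finitely many critical
peaks are joinable \citep{AFM99}. Many programs, however, do not terminate. For
these, \citet{HF07} gave the strong confluence criterion. \citet{Hae12} then
unified both criteria into \emph{rule-decreasingness}, an instance of the
decreasing diagrams technique of \citet{vO94} that splits a program into a
terminating part and a part labeled by rule names. He observed that the
terminating part seemed unnecessary in textbook examples, and proposed to
develop a completion procedure for the criterion.

This raises the question of how far the approach can go. Decreasing diagrams
are complete for abstract rewriting: two labels suffice for countable systems
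\citep{EKO20}, and three suffice in general \citep{EIR27}. But these labelings
are chosen state by state, and they give no finite proof. Labelings that reduce
the problem to critical peaks have been axiomatized by \citet{ZFM15}, and their
reach can be extended by adding or removing redundant rules \citep{NFM15}. The
resulting criteria are again only sufficient. Can every confluent program be
completed into one whose critical peaks prove its confluence?

We answer this question for propositional programs, which are Petri nets
considered from all markings. Their confluence is decidable \citep{VRL01}, but
to our knowledge no critical-peak method was known to be complete for them. Two
examples will guide us.

\begin{example}[Parity]\label{ex:parity}
The following program computes the parity of the number of \textit{odd} atoms
and broadcasts it to a collection of flags:
\[
\begin{array}{c}
\textit{even},\textit{even}\simplif\textit{even}\qquad
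\textit{even},\textit{odd}\simplif\textit{odd}\qquad
\textit{odd},\textit{odd}\simplif\textit{even}\\[2pt]
\textit{even}\,\backslash\,\textit{on}\simplif\textit{off}\qquad
\textit{odd}\,\backslash\,\textit{off}\simplif\textit{on}
\end{array}
\]
It loops on the state $\textit{even},\textit{odd},\textit{on}$. However, the
first three rules can fire only finitely often, and once they are exhausted the
last two no longer compete. We will see that every confluent propositional
program can be refined into one with a similar structure.
\end{example}

\begin{example}[King moves]\label{ex:king}
Let $D=\{-1,0,1\}^2\setminus\{(0,0)\}$ be the moves of a chess king, with one
atom $\mv d$ for each $d\in D$. If two moves $d,d'$ form an angle of at least
$90^\circ$, then $d+d'=kd''$ for some $d''\in D$ and $k\in\{0,1,2\}$. The
program $\K$ has the twenty rules that replace $\mv d,\mv{d'}$ by $k$ copies of
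$\mv{d''}$. Up to symmetry they are:
\[
\begin{array}{ll}
\mv{N},\mv{E}\simplif\mv{NE} &\qquad \mv{NE},\mv{SE}\simplif\mv E,\mv E\\
\mv{N},\mv{SE}\simplif\mv{E} &\qquad \mv N,\mv S\simplif\top
\end{array}
\]
No rule increases the number of atoms, and each decreases their total Euclidean
length, so $\K$ terminates. An irreducible state uses at most two adjacent
moves, so it is determined by the sum of its moves. This sum is invariant,
hence $\K$ is confluent. We will see that rule-labeling cannot prove this fact.
\end{example}

The paper makes two contributions. In Section~\ref{sec:complete} we prove that
a propositional program is confluent if and only if it has a finite refinement
satisfying a simple common generalization of local and strong confluence
(Theorem~\ref{thm:complete}). In Section~\ref{sec:limits} we show that the
weights in this criterion cannot be traded for rule labels
(Theorem~\ref{thm:king}), that auxiliary atoms cannot be avoided
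(Theorem~\ref{thm:aux}), and that the result does not extend to binary
predicates (Proposition~\ref{prop:binary}).

\section{Preliminaries on abstract confluence}

A \emph{rewrite} is a set of steps $x\to y$ between objects. We write $\ras$
for reductions of any length and $\to^{\equiv}$ for reductions of at most one
step. A \emph{conversion} is a sequence of steps taken in either direction.

A \emph{labeling} consists of a preorder $\succcurlyeq$ on steps and a
wellfounded strict order ${\succ}\subseteq{\succcurlyeq}$ such that
$({\succcurlyeq}\cdot{\succ}\cdot{\succcurlyeq})\subseteq{\succ}$. A local peak
$y\leftarrow_\alpha x\to_\beta z$, made of steps $\alpha$ and $\beta$, is
\emph{decreasing} if it has a valley
\begin{equation*}\tag{$\star$}
y\ras_{\prec\alpha}\cdot\to^{\equiv}_{\preccurlyeq\beta}\cdot
\ras_{\prec\alpha,\beta}t,\qquad
z\ras_{\prec\beta}\cdot\to^{\equiv}_{\preccurlyeq\alpha}\cdot
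\ras_{\prec\alpha,\beta}t,
\end{equation*}
where the index $\prec\alpha,\beta$ allows any step strictly below $\alpha$ or
strictly below $\beta$.

\begin{theorem}[\citealp{vO94}]\label{thm:dd}
Let $A$ and $B$ be rewrites with a common labeling. Assume that every local
peak $y\leftarrow_\alpha x\to_\beta z$ with $\alpha\in A$ and $\beta\in B$ has
a valley $(\star)$ made of $B$-steps from $y$ and $A$-steps from $z$. Then
$({\las_A}\cdot{\ras_B})\subseteq({\ras_B}\cdot{\las_A})$. In particular, a
rewrite whose local peaks are decreasing is confluent.
\end{theorem}

This version with a preorder follows from the original one by labeling each
step with its ordinal height for $\succ$. We also need a quantitative
consequence. Suppose that some steps are \emph{marked}. We say that
\emph{marked steps are not duplicated} if every peak $y\las x\ras z$ has a
valley $y\ras t\las z$ in which $y\ras t$ has at most as many marked steps as
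$x\ras z$.

\begin{lemma}\label{lem:budget}
Assume that every local peak $y\leftarrow_\alpha x\to_\beta z$ has a valley
$(\star)$ in which $y\ras t$ has at most as many marked steps as $x\to_\beta z$,
and $z\ras t$ at most as many as $x\to_\alpha y$. Then marked steps are not
duplicated.
\end{lemma}

\begin{proof}
Consider triples $(x,m,n)$ with $m,n\in\N$. An $A$-step rewrites $x$, with the
same label, and decrements $m$ if the step is marked. An $A$-step may also just
decrement $m$, with a new least label. Define $B$-steps in the same way using
$n$. Peaks involving a bare decrement close by commutation. The other peaks
close by the given valleys, followed if necessary by a bare decrement. So
Theorem~\ref{thm:dd} applies. A peak with $m$ and $n$ marked steps lifts to
$(y,0,n)\las_A(x,m,n)\ras_B(z,m,0)$, and any $B$-reduction from $(y,0,n)$ has
at most $n$ marked steps.
\end{proof}

\section{Preliminaries on Constraint Handling Rules}

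\subsection{Propositional programs}

Until Section~\ref{sec:binary}, programs have neither variables nor built-in
constraints. A \emph{state} over a finite set $\Sigma$ of atoms is a multiset,
written as a vector of $\N^\Sigma$. A \emph{program} is a finite set of rules
$l\to r$, where $l$ and $r$ are states and the \emph{head} $l$ is not empty.
The CHR rule $K\backslash H\simplif B$ is the rule $K+H\to K+B$. A rule
$\rho=(l\to r)$ has \emph{displacement} $\Delta_\rho=r-l$. For each $x\geq l$
it gives a step $(\rho,x)$ from $x$ to $x+\Delta_\rho$. This is the very
abstract semantics of CHR. Reductions are preserved by adding a context.

Given rules with heads $l_1,l_2$ and a non-empty state $o$ contained in both,
the two steps from $l_1+l_2-o$ form a \emph{critical peak}. (Overlaps on kept
atoms alone are usually omitted, since they commute.) A local peak at $x$ is
\emph{disjoint} if $x\geq l_1+l_2$. It is then closed by its \emph{commuting
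square}, in which each side applies the other rule. Every local peak is
disjoint or is a critical peak in some context.

Following \citet{Hae12}, a program is \emph{rule-decreasing} if its rules can
be preordered and split into an inductive part and a strictly greater
coinductive part, in such a way that the inductive part terminates and joins
its own critical peaks, and all other critical peaks are decreasing when steps
are compared by their rules. It is \emph{strongly rule-decreasing} if the
inductive part can be taken empty.

\subsection{Congruences}

A \emph{congruence} on $\N^k$ is an equivalence relation compatible with
addition. \emph{Definable} means definable in Presburger arithmetic. We use
four classical facts.
\begin{enumerate}
\item[(F1)] Every subset of $\N^k$ has finitely many minimal elements
(Dickson's lemma). Thus increasing chains of upward closed sets, and decreasing
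chains of downward closed sets, are stationary.
\item[(F2)] Increasing chains of congruences on $\N^k$ are stationary
\citep{Red65}.
\item[(F3)] Every congruence on $\N^k$ is semilinear \citep{ES69}, and hence
definable.
\item[(F4)] By quantifier elimination, every definable subset of $\Z^k$ is a
Boolean combination of linear inequalities and linear congruences. The domain
of a definable partial function splits into finitely many definable sets, on
each of which the function is affine with rational coefficients.
\end{enumerate}

\section{Completeness of diagrammatic confluence}\label{sec:complete}

\subsection{Weights and refinements}

A \emph{weight} is an additive map $w:\N^\Sigma\to\N$. Atoms may have weight
zero.

\begin{definition}[Weight-decreasingness]
A program is \emph{weight-decreasing} if there is a weight $w$ such that:
\begin{itemize}
\item $w(r)\leq w(l)$ for every rule $l\to r$, and
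\item every critical peak $y\leftarrow x\to z$ has a valley in which each step,
except possibly the first on each side, starts from a state lighter than $x$.
\end{itemize}
\end{definition}

If all rules strictly decrease $w$, this is local confluence. If $w=0$, it is
strong confluence. The criterion is a self-labeling in the sense of
\citet{vO08}, and a simple case of the labelings by relative termination of
\citet{HM11} and \citet{ZFM15}.

\begin{proposition}\label{prop:sound}
Weight-decreasing programs are confluent.
\end{proposition}

\begin{proof}
Compare steps by the weights of their sources. Commuting squares are then
decreasing, and so are the given valleys in any context. Apply
Theorem~\ref{thm:dd}.
\end{proof}

For instance, the program of Example~\ref{ex:parity} is weight-decreasing when
\textit{even} and \textit{odd} have weight $1$ and the flags have weight $0$.

\begin{definition}[Refinement]\label{def:refinement}
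A \emph{refinement} of a program $\Prog$ over $\Sigma$ is a program $\Q$ over
some $\Sigma'\supseteq\Sigma$, together with an additive map
$\pi:\N^{\Sigma'}\to\N^\Sigma$ fixing $\Sigma$ and a state $e$ with $\pi(e)=0$,
such that:
\begin{enumerate}
\item[(R1)] $\pi(l)\ras_\Prog\pi(r)$ for every rule $l\to r$ of $\Q$;
\item[(R2)] $l+e$ and $r+e$ are $\Q$-convertible for every rule $l\to r$ of
$\Prog$.
\end{enumerate}
We call $\pi(x)$ the \emph{content} of $x$. If $\Sigma'=\Sigma$, we call $\Q$ a
\emph{presentation} of $\Prog$.
\end{definition}

An auxiliary atom is thus an annotated multiset of original atoms, and the
rules of $\Q$ are annotated derived rules. Presentations cover the addition and
removal of redundant rules of \citet{NFM15}. The next proposition is the usual
argument of the interpretation method \citep{Har89}.

\begin{proposition}\label{prop:refine}
A program with a confluent refinement is confluent.
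\end{proposition}

\begin{proof}
If $x$ and $y$ are $\Prog$-convertible, then $x+e$ and $y+e$ are
$\Q$-convertible by (R2), so they have a common reduct $t$. By (R1), both $x$
and $y$ reduce to $\pi(t)$ in $\Prog$.
\end{proof}

Our main result is that these two propositions account for every confluent
program.

\begin{theorem}[Completeness]\label{thm:complete}
A propositional program is confluent if and only if it has a weight-decreasing
refinement.
\end{theorem}

A weight-decreasing refinement is certified by finitely many explicit
reductions and linear inequalities. Enumerating such certificates is therefore
a completion procedure that succeeds exactly on the confluent programs.

Only necessity remains to be proved. For the rest of this section we fix a
confluent program $\Prog$ over $\Sigma$. We write $\sim$ for its
convertibility, which is a congruence, $[x]$ for the class of $x$, and $M$ for
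the monoid of classes. We first choose a target state in each class. We then
cut $M$ into finitely many cells on which the target is an affine function. The
refinement will compute the cell by rules that decrease a weight, and will
arrange the target by rules that do not compete with each other.

\subsection{Recurrent states}

A state $x$ \emph{covers} $y$ if $x\ras y+c$ for some state $c$. Covering is a
preorder compatible with addition. A state $z$ is \emph{recurrent} if every
$x\sim z$ covers $z$.

\begin{lemma}\label{lem:rec}
Every class contains a recurrent state, and the set of recurrent states is
definable.
\end{lemma}

\begin{proof}
By confluence, $z$ is recurrent as soon as all its reducts cover it. Using
(F1), choose $z$ in a given class so that the set of states it covers is
minimal. Every reduct of $z$ then covers the same set, which contains $z$.

Mutual covering is a congruence $\approx$. We claim that $z$ is recurrent if
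and only if
\[
\forall y,y'\quad (y\sim z\ \wedge\ y\approx z\ \wedge\ y\to y')
\ \text{ implies }\ y'\approx z .
\]
If $z$ is recurrent, such a $y'$ covers $z$, and $z$ covers $y'$ because it
covers $y$. Conversely, the formula implies by induction that all reducts of
$z$ cover $z$. The formula is definable by (F3).
\end{proof}

Let $\rec(m)$ be the lexicographically least recurrent state of the class $m$.
The map $x\mapsto\rec([x])$ is definable.

\subsection{Strata and cells}

An \emph{ideal} is a set $I\subseteq M$ with $I+M\subseteq I$. The following
lemma is the monoid version of the prime filtration of a Noetherian module.

\begin{lemma}\label{lem:strata}
There is a partition of $M$ into \emph{strata} $M_1,\dots,M_n$, with states
$q_j$, sets $\Sigma_j\subseteq\Sigma$ and subgroups $L_j\subseteq\Z^{\Sigma_j}$,
such that for each $j$:
\begin{enumerate}
\item[(i)] $M_j\cup\dots\cup M_n$ is an ideal;
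\item[(ii)] every class of $M_j$ has the form $[q_j+y]$, and $[q_j+y]\in M_j$
if and only if $y\in\N^{\Sigma_j}$;
\item[(iii)] for $y,y'\in\N^{\Sigma_j}$, we have $q_j+y\sim q_j+y'$ if and only
if $y-y'\in L_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I\neq M$ be an ideal, possibly empty. For a state $q$ with $[q]\notin I$,
let $J_q$ be the upward closed set $\{y\mid[q+y]\in I\}$. Let $y\equiv_q y'$
mean that $q+y\sim q+y'$ or that $y,y'\in J_q$. This is a congruence. By (F1)
and (F2), we can choose $q$ so that the pair $(J_q,\equiv_q)$ is maximal for
inclusion. For $u\notin J_q$ we have $[q+u]\notin I$, and passing from $q$ to
$q+u$ can only enlarge both components. Hence it changes neither.

From $J_{q+u}=J_q$, the complement of $J_q$ is closed under addition. It is
also downward closed and contains $0$, so it equals $\N^{\Sigma_0}$ for some
$\Sigma_0\subseteq\Sigma$. From ${\equiv_{q+u}}={\equiv_q}$, the congruence
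$q+y\sim q+y'$ on $\N^{\Sigma_0}$ is cancellative. It is therefore determined
by the group of the differences $y-y'$ of related pairs. So the set
$([q]+M)\setminus I$ satisfies (ii) and (iii).

Start from $I=\emptyset$ and repeatedly replace $I$ by $I\cup([q]+M)$. By (F1)
we reach $M$. Number the strata in reverse order of construction.
\end{proof}

Let $G_j=\Z^{\Sigma_j}/L_j$. Write $\bar v$ for the image of $v$ in $G_j$, and
$A_j$ for the image of $\N^{\Sigma_j}$. The map $m_j(\bar y)=[q_j+y]$ is a
bijection from $A_j$ to $M_j$. We abbreviate $\rec(m_j(a))$ to $\rec(a)$. By
(ii) and (iii), for $a,a'\in A_j$ and any state $v$,
\begin{equation}\label{eq:shift}
m_j(a)+[v]=m_j(a')\quad\text{if and only if}\quad
v\in\N^{\Sigma_j}\text{ and }\bar v=a'-a .
\end{equation}

A class $m$ \emph{accepts} stratum $i$ if $m\in[q_i]+M$. In that case every
$m+m'$ accepts $i$, and for $v\in\N^{\Sigma_i}$ the class $m+[v]$ depends only
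on $\bar v\in G_i$. A class of $M_j$ accepts $j$, and by (i) it accepts no
$i>j$.

\begin{lemma}\label{lem:cells}
For each $j$ there are integers $\tau,\mu\geq1$ and homomorphisms
$\ell_1,\dots,\ell_s:G_j\to\Z$, jointly injective on $\mu G_j$, with the
following property. Put $a,a'\in G_j$ in the same \emph{cell} if
$a-a'\in\mu G_j$ and, for each $k$, the numbers $\ell_k(a)$ and $\ell_k(a')$
are equal, or both at least $\tau$, or both at most $-\tau$. Then $A_j$ is a
finite union of cells, and on each of them:
\begin{enumerate}
\item[(i)] the set of strata accepted by $m_j(a)$ is constant;
\item[(ii)] $\rec(a')-\rec(a)=\lambda(a'-a)$ for an additive map
$\lambda:\mu G_j\to\mathbb Q^\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $G_j$ as $\Z^r\times F$ with $F$ finite. On each of the finitely many
copies of $\Z^r$, the set $A_j$, the acceptance of each stratum, and the map
$\rec$ are definable. Apply (F4) to them and to the pieces on which $\rec$ is
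affine. Take for the $\ell_k$ the coordinates of $\Z^r$ and the linear parts of
all the inequalities obtained. Take $\tau$ larger than the absolute values of
their constants, and $\mu$ a common multiple of $|F|$ and all the moduli. Each
of the inequalities and congruences has a constant truth value on each cell.
\end{proof}

The signs of the $\ell_k$ are constant on a cell, so
$a\mapsto(|\ell_1(a)|,\dots,|\ell_s(a)|)$ embeds the cell in $\N^s$. The
minimal elements of the cells of $A_j$ are the \emph{bases} of stratum $j$.
There are finitely many by (F1). For a base $\beta$, let $\lambda_\beta$ be the
map $\lambda$ of its cell.

A \emph{period} of $\beta$ is an element $g\in\mu G_j$ such that, whenever
$\ell_k(g)\neq0$, the number $\ell_k(\beta)$ has the same sign as $\ell_k(g)$
and has absolute value at least $\tau$. Periods of $\beta$ are closed under
addition, and $\beta+g$ lies in the cell of $\beta$. Every $a\in A_j$ is the
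sum of a base below it in its cell and a period of that base.

Order the periods of $\beta$ by the same embedding. The difference between a
period and a smaller one is a period, so every period is a sum of minimal
non-zero ones, as in the conformal decompositions of \citet{Gra75}. Let $\Pi_j$
be the finite set of the minimal non-zero periods of all bases of stratum $j$.

If $g$ is a period of $\beta$, then
$\rec(\beta+kg)=\rec(\beta)+k\lambda_\beta(g)$ is a state for all $k\in\N$. So
$\lambda_\beta(g)$ is a state. By \eqref{eq:shift}, it lies in $\N^{\Sigma_j}$
and its image in $G_j$ is $g$.

Finally, let $E_j$ be the finite set of minimal non-zero elements of
$\N^{\Sigma_j}\cap L_j$. It generates this monoid. For a base $\beta$ of
stratum $j$ and $\varepsilon\in E_j$, the states $\rec(\beta)+\varepsilon$ and
$\rec(\beta)$ are convertible. They have a common reduct, which covers
$\rec(\beta)$. Hence there is a state $p(\beta,\varepsilon)$ with
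\begin{equation}\label{eq:pump}
\rec(\beta)+\varepsilon\ \ras\ \rec(\beta)+p(\beta,\varepsilon)\ \las\
\rec(\beta).
\end{equation}
By \eqref{eq:shift}, $p(\beta,\varepsilon)\in\N^{\Sigma_j}\cap L_j$.

\subsection{The refined program}

For each stratum $j$ we introduce finitely many auxiliary atoms:
\begin{itemize}
\item a \emph{base atom} $\mathsf b_\beta$, with content $\rec(\beta)$, for
each base $\beta$;
\item a \emph{block atom} $\mathsf t_{j,v}$, with content $v$, for each
$v=\lambda_\beta(g)$ such that $g\in\Pi_j$ is a period of the base $\beta$;
\item a \emph{spare atom} $\mathsf s_{\beta,\varepsilon}$, with content
$p(\beta,\varepsilon)$, for each base $\beta$ and each $\varepsilon\in E_j$.
\end{itemize}
The \emph{direction} of $\mathsf t_{j,v}$ is $\bar v\in\Pi_j$. The atoms
\emph{native} to $\beta$ are the $\mathsf t_{j,\lambda_\beta(g)}$ above and the
$\mathsf s_{\beta,\varepsilon}$. For each period $g\in\Pi_j$ of $\beta$,
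exactly one block atom of direction $g$ is native to $\beta$.

The \emph{shape} of a state is obtained by deleting its spare atoms and
replacing each block atom by its stratum and direction. A state is
\emph{active} if it contains a base atom, and the stratum of each of its block
and spare atoms is accepted by one of its base atoms (that is, by the class of
that atom's content). The \emph{class} of an active state $x$ is $[\pi(x)]$. By
the properties of acceptance, it depends only on the shape of $x$.

\begin{lemma}\label{lem:native}
Let $\beta$ be a base of stratum $j$, let $g_1,\dots,g_k\in\Pi_j$ be periods of
$\beta$ with $k\geq0$, and let $a=\beta+g_1+\dots+g_k$. For each $x\in m_j(a)$
there is a multiset $u$ of atoms native to $\beta$, whose blocks have
directions $g_1,\dots,g_k$, such that $x\ras_\Prog\pi(\mathsf b_\beta+u)$.
\end{lemma}

\begin{proof}
By recurrence, $x$ reduces to
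$\rec(a)+c=\rec(\beta)+\sum_i\lambda_\beta(g_i)+c$ for some state $c$. By
\eqref{eq:shift}, $c$ is a sum of elements $\varepsilon\in E_j$. Use
\eqref{eq:pump} to replace each of them by $p(\beta,\varepsilon)$.
\end{proof}

We now order shapes. For $a\in G_j$, put
\[
\varphi(a)=\sum_k|\ell_k(a)|,\qquad
\psi(a)=\sum_k\max(0,\tau-|\ell_k(a)|).
\]
The convex function $\varphi$ is borrowed from the proof of the toric Chow
lemma \citep{CLS11}. We compare shapes lexicographically by the following
additive functions with values in $\N$:
\begin{enumerate}
\item the number of atoms from $\Sigma$;
\item for $j=1,\dots,n$ in turn, three functions of the atoms of stratum $j$:
the number of bases, the sum of $\varphi$ over bases and directions, and the
sum of $\psi$ over bases;
\item the multiplicity of each symbol, in some fixed order.
\end{enumerate}
This is a well-order. The \emph{canonical shape} of a class is the least shape
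of an active state of that class.

\begin{lemma}\label{lem:canonical}
The canonical shape of $m_j(a)$ exists. It consists of one base $\beta$ in the
cell of $a$, and of directions in $\Pi_j$ that are periods of $\beta$ with sum
$a-\beta$.
\end{lemma}

\begin{proof}
Write $a$ as a base of its cell plus a sum of periods of that base taken from
$\Pi_j$. This gives an active state of class $m_j(a)$ made of atoms of stratum
$j$ only. The three functions of stratum $j$ take the values $1$, $\varphi(a)$
and $\psi(a)$ on it.

Compare the least shape with this one. It has no atom of $\Sigma$ or of a
stratum $i<j$, since any such atom makes an earlier function positive. (For a
direction $g$ we have $\varphi(g)>0$, by joint injectivity.) It has no atom of
a stratum $i>j$, since its class would then accept $i$. So it consists of one
base $\beta$ of stratum $j$ and directions $g_1,\dots,g_r\in\Pi_j$, with
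\[
\beta+\sum_i g_i=a,\qquad \varphi(\beta)+\sum_i\varphi(g_i)\leq\varphi(a).
\]
The triangle inequality forces equality. Thus for each $k$, the non-zero
numbers among $\ell_k(\beta),\ell_k(g_1),\dots,\ell_k(g_r)$ have the same sign,
and $|\ell_k(\beta)|\leq|\ell_k(a)|$. Minimality now gives
$\psi(\beta)\leq\psi(a)$. So for each $k$, either $|\ell_k(\beta)|\geq\tau$ or
$\ell_k(\beta)=\ell_k(a)$, and in the latter case all $\ell_k(g_i)$ vanish.
Hence the $g_i$ are periods of $\beta$, and $a$ lies in the cell of $\beta$.
\end{proof}

The program $\Q$ has three kinds of rules.
\begin{description}
\item[Merge rules.] Consider the active states without spare atoms whose shape
is not the canonical shape of their class. For each minimal such state $l$, we
take one rule $l\to\mathsf b_\beta+u$. Its right-hand side has the canonical
shape of $[\pi(l)]$ and is given by Lemma~\ref{lem:native} for $x=\pi(l)$.
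\item[Switch rules.] Let $\beta$ be a base and $t$ an atom not native to
$\beta$. Suppose that $t$ is either a block atom of the stratum of $\beta$
whose direction is a period of $\beta$, or a spare atom of a stratum accepted
by $\mathsf b_\beta$. We take one rule
$\mathsf b_\beta+t\to\mathsf b_\beta+u$, where $u$ has the same shape as $t$
and is given by Lemma~\ref{lem:native} for $x=\pi(\mathsf b_\beta+t)$.
\item[Propagation rules.] For each spare atom, we take
$\mathsf b_\beta\to\mathsf b_\beta+\mathsf s_{\beta,\varepsilon}$.
\end{description}
By (F1), $\Q$ is finite. It satisfies (R1) by Lemma~\ref{lem:native} and
\eqref{eq:pump}. The two sides of each rule are active and have the same class.

Switch and propagation rules preserve shapes, and merge rules strictly decrease
them. Let $f_1,\dots,f_h$ be the functions defining the order on shapes. Since
there are finitely many merge rules, for $N$ large enough the weight
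$w=\sum_i N^{h-i}f_i$ strictly decreases under each of them. It is preserved by
the other rules.

\subsection{Closing the critical peaks}

Let $x$ be a state containing a base atom. Its \emph{core} is the least
$y\leq x$ that contains all base atoms and all $\Sigma$-atoms of $x$, and that
contains all atoms of $x$ of stratum $i$ whenever $[\pi(y)]$ accepts $i$. The
core is obtained by iteration, because acceptance is preserved by addition. The
\emph{value} of $x$ is the pair $([\pi(y)],x-y)$.

\begin{lemma}\label{lem:value}
Steps of $\Q$ preserve values, and states with the same value are joinable in
$\Q$.
\end{lemma}

\begin{proof}
If $l$ is active, the core of $l+c$ contains $l$, and the value of $l+c$
depends only on $[\pi(l)]$ and $c$. This proves the first claim.

For the second claim, apply merge rules as long as possible, and let $x$ be the
result. Every active substate of $x$ has canonical shape. In particular $x$ has
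exactly one base atom $\mathsf b_\beta$. Let $y$ be the largest active substate
of $x$. By Lemma~\ref{lem:canonical} and Lemma~\ref{lem:cells}(i), its class
accepts the same strata as $\mathsf b_\beta$. So $y$ is the core of $x$.

Switch rules now make all block and spare atoms of $y$ native to $\beta$. The
resulting state is determined by its value, except for the multiplicities of
the atoms $\mathsf s_{\beta,\varepsilon}$. Propagation rules can raise these
multiplicities at will.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Sufficiency follows from Propositions~\ref{prop:sound} and~\ref{prop:refine}.
For necessity, we check that $\Q$ is a weight-decreasing refinement.

Apply Lemma~\ref{lem:native} to $x=0$ and the canonical shape of $[0]$. We
obtain an active state $e$ with $0\ras_\Prog\pi(e)$. As heads are not empty,
$\pi(e)=0$. For a rule $l\to r$ of $\Prog$, the states $l+e$ and $r+e$ both
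have value $([l],0)$. So (R2) follows from Lemma~\ref{lem:value}.

No rule increases $w$. Let $y\leftarrow x\to z$ be a critical peak. There are
two cases.
\begin{enumerate}
\item Some merge rule applies to $x$. This property depends only on the shape
of $x$. So either $y$ is lighter than $x$, or $y$ has the same shape as $x$ and
some merge rule applies to it. In both cases $y\to^\equiv y'$ with
$w(y')<w(x)$. Likewise $z\to^\equiv z'$ with $w(z')<w(x)$. By
Lemma~\ref{lem:value}, $y'$ and $z'$ are joinable, and all their reducts are
lighter than $x$.
\item No merge rule applies to $x$. Then $x$ has a single base atom
$\mathsf b_\beta$, and both steps use switch or propagation rules for $\beta$.
These rules keep $\mathsf b_\beta$ and remove at most one atom, and distinct
rules never remove the same atom. So either $y=z$, or the peak closes with one
step on each side.\qedhere
\end{enumerate}
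\end{proof}

\section{Limits of diagrammatic confluence}\label{sec:limits}

Theorem~\ref{thm:complete} uses weights and auxiliary atoms, and it is
restricted to propositional programs. We examine these three points in turn.

\subsection{On rule-labeling}

The program $\K$ of Example~\ref{ex:king} is rule-decreasing with all its rules
inductive. The next theorem shows that the inductive part cannot be eliminated.

\begin{theorem}\label{thm:king}
The terminating and confluent program $\K$ has no strongly rule-decreasing
refinement.
\end{theorem}

The reason is that one pending cancellation of $\mv N,\mv S$ can be turned by
other steps into a cancellation of $\mv{NE},\mv{SW}$, and then into two
cancellations of $\mv E,\mv W$. To make this doubling independent of the choice
of rules, we pass to real multiplicities.

Let $\R$ be a program, and $\pi$ an additive map from its states to those of
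$\K$ that sends steps to $\K$-reductions. We discard the coordinates of the
atoms that $\pi$ erases. A \emph{real state} is a non-negative real vector on
the remaining atoms. For real states, write $x\Rightarrow y$ if
$y-x=\sum_\rho\nu_\rho\Delta_\rho$ for some real $\nu_\rho\geq0$. This relation
is reflexive, transitive, and compatible with sums and positive scaling. If
some rules are marked, the \emph{cost} of $\nu$ is the sum of its coefficients
on marked rules. We write $x\Rightarrow_c y$ if the cost can be taken at most
$c$.

The distance to a closed convex cone $C$ of the plane is subadditive and
positively homogeneous. So no rule of $\K$ increases the total distance of the
moves to $C$. Hence, whenever $x\Rightarrow y$:
\begin{equation}\label{eq:cone}
\text{if all moves of $\pi(x)$ lie in $C$, then so do all moves of $\pi(y)$.}
\end{equation}
The sum of the moves is also preserved. In particular, $0$ reduces only to
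itself, and $\pi(x)=\mv d$ implies $\pi(y)=\mv d$.

\begin{lemma}\label{lem:real}
Assume that marked steps are not duplicated in $\R$. If $x\Rightarrow y$ and
$x\Rightarrow_c z$, then $y\Rightarrow_c t$ and $z\Rightarrow t$ for some real
state $t$.
\end{lemma}

\begin{proof}
Describe the peak by $(x,\nu,\nu')$, where $\nu$ and $\nu'$ are the
coefficients of its two sides. These triples form a rational polyhedral cone.
Call a triple good if it has a valley whose side from $y$ costs at most as much
as $\nu'$. The good triples are a projection of a polyhedral cone, so they form
a closed cone. It therefore suffices to treat integer triples.

Let $\kappa$ be the sum of the heads of the rules counted by $\nu+\nu'$. From
$nx+\kappa$, supplied with enough erased atoms, we can fire the rules of $\nu$
in $n$ successive rounds, because the state contains $\kappa$ at the start of
each round. The same holds for $\nu'$. By hypothesis $(nx+\kappa,n\nu,n\nu')$
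is good. Divide by $n$ and let $n$ grow.
\end{proof}

We say that $\R$ \emph{adds} if there are real states $a_d$, for $d\in D$, such
that:
\begin{itemize}
\item $\pi(a_d)=\mv d$ and $a_d+a_{-d}\Rightarrow0$;
\item $a_d+a_s$ and $ka_{d'}$ are $\Rightarrow$-convertible whenever $d$ and
$s$ are perpendicular and $d+s=kd'$ with $k>0$.
\end{itemize}
The empty program does not add.

\begin{lemma}[Descent]\label{lem:descent}
If $\R$ adds and marked steps are not duplicated in $\R$, then the program made
of the unmarked rules adds.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:real}, finitely many convertible real states always have a
common reduct. Let $H_d$ be the set of common reducts of all real states
convertible to $a_d$. Sets of reducts are closed, and the reducts of $a_d$ lie
in the compact set $\pi^{-1}(\mv d)$. So $H_d$ is not empty. It is closed under
$\Rightarrow$, and its elements reduce to one another. We replace each $a_d$ by
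an element of $H_d$. Then $a_d+a_{-d}\Rightarrow0$ still holds, and
$a_d+a_s\Rightarrow ka_{d'}$ for $d,s,d',k$ as in the definition.

Let $c_d$ be the least cost of $a_d+a_{-d}\Rightarrow0$. For $h\in H_d$ we have
$a_d+a_{-d}\Rightarrow h+a_{-d}$, so Lemma~\ref{lem:real} gives
\begin{equation}\label{eq:home}
h+a_{-d}\Rightarrow_{c_d}0 .
\end{equation}

Let $s$ be perpendicular to $d$, with $d+s=kd'$. The state
$a_d+a_{-d}+a_s+a_{-s}$ reduces to $k(a_{d'}+a_{-d'})$, and it reduces to
$a_s+a_{-s}$ at cost $c_d$. By \eqref{eq:cone}, the moves of a common reduct
lie on the line of $d'$ and on the line of $s$, so this reduct is $0$.
Lemma~\ref{lem:real} gives $kc_{d'}\leq c_d$. Here $d'$ is the next move after
$d$ in the direction of $s$, with $k=1$ if $d$ is horizontal or vertical and
$k=2$ otherwise. A full turn gives $16c_d\leq c_d$. Hence $c_d=0$ for all $d$.

It remains to convert $a_d+a_s$ to $ka_{d'}$ at no cost. Write $d-s=kd''$. Then
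$d'$ and $d''$ are perpendicular, with $d'+d''=\frac2kd$ and $d'-d''=\frac2ks$.
So we have a peak
\[
a_d+a_s\ \Leftarrow\ ka_{d'}+\tfrac k2(a_{d''}+a_{-d''})\ \Rightarrow_0\
ka_{d'} .
\]
By Lemma~\ref{lem:real}, $a_d+a_s\Rightarrow_0kh$ for some $h\in H_{d'}$.
Finally, by \eqref{eq:home}, the state $h+a_{d'}+a_{-d'}$ reduces at cost $0$
to both $h$ and $a_{d'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:king}]
Let $\Q$ be a strongly rule-decreasing refinement of $\K$. It is confluent, so
$l+e$ and $r+e$ are joinable for each rule $l\to r$ of $\K$. If $r=0$, their
common reduct has empty content. Thus $\Q$ adds, with $a_d=\mv d$.

List the equivalence classes of the preorder on rules in an order that extends
it, and let $\Q_k$ be the union of the first $k$ classes. The local peaks of
$\Q_k$ have decreasing valleys within $\Q_k$. Mark the rules of the $k$th
class. A marked rule is strictly below no rule of $\Q_k$, and it is weakly
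below marked rules only. By Lemma~\ref{lem:budget}, marked steps are not
duplicated. By Lemma~\ref{lem:descent}, if $\Q_k$ adds then so does $\Q_{k-1}$.
So the empty program adds, a contradiction.
\end{proof}

\subsection{On auxiliary atoms}

One may hope to avoid auxiliary atoms by choosing a better labeling. We
consider all labelings with the two properties that are normally used to
restrict attention to critical peaks.

\begin{definition}[Stable decreasingness]
A program is \emph{stably decreasing} if it has a labeling such that:
\begin{itemize}
\item $(\rho,x)\succcurlyeq(\sigma,y)$ implies
$(\rho,x+c)\succcurlyeq(\sigma,y+c)$ for every state $c$, and likewise for
$\succ$;
\item the commuting square of every disjoint peak has the form $(\star)$;
\item every critical peak is decreasing.
\end{itemize}
\end{definition}

Such a program is confluent by Theorem~\ref{thm:dd}. Weight-decreasing programs
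are stably decreasing. So are rule-decreasing programs, by the labeling of
\citet{Hae12}, which compares coinductive steps by their rules and inductive
steps by inductive reduction between their sources. The definition also covers
the multiset analogues of the L-labelings of \citet{ZFM15}.

Take two copies $D_1,D_2$ of the atoms of $\K$, and two more atoms $c_1,c_2$.
Let $Z_i$ be the sum of the eight atoms of $D_i$, and let $|x|$ be the sum of
the coordinates of $x$. For each rule $l\to r$ of $\K$, with copy $l_i\to r_i$
over $D_i$, the program $\K_i$ has the rule
\[
c_i+l_i\ \to\ c_i+r_i+(|l|-|r|)\,Z_{3-i}.
\]
The output of $\K_i$ on $D_{3-i}$ is determined by its effect on $D_i$, so
$\K_i$ is terminating and confluent. The heads of $\K_1$ and $\K_2$ share no
atom. Their steps therefore commute, and $\K_1\cup\K_2$ is confluent. This is
the simplest case of the modularity theorem of \citet{Hae12}.

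\begin{theorem}\label{thm:aux}
The confluent program $\K_1\cup\K_2$ has no stably decreasing presentation. In
particular, it has no rule-decreasing or weight-decreasing presentation.
\end{theorem}

\begin{proof}
Let $\Q$ be such a presentation. Its rules preserve the multiplicities of $c_1$
and $c_2$. Let $\Q_i$ consist of its rules without $c_{3-i}$, acting on states
without $c_{3-i}$. Each of these rules is a $\K_i$-reduction. So erasing the
atoms outside $D_i$ sends $\Q_i$-steps to $\K$-reductions. Moreover, a
displacement of $\Q_i$ with $D_i$-part $\delta$ equals $\delta-|\delta|Z_{3-i}$.
Conversely, $\Q$ is confluent and the right-hand sides of $\K_i$ are
irreducible, so every rule of $\K_i$ is a $\Q_i$-reduction. Hence $\Q_i$ adds.

For $\rho,\sigma\in\Q_1\cup\Q_2$ and $\delta\in\Z^{D_1\cup D_2}$, write
$\rho\succcurlyeq_\delta\sigma$ if $(\rho,x)\succcurlyeq(\sigma,x+\delta)$ for
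some $x$, and hence for all sufficiently large $x$. Define $\succ_\delta$ in
the same way. These relations compose by adding their indices. So
``$\rho\succcurlyeq_\delta\sigma$ for some $\delta$'' is a preorder on rules.
List its equivalence classes in an order that extends it, and call them
\emph{levels}. Let $k$ be the least level such that both $\Q_1^{\leq k}$ and
$\Q_2^{\leq k}$ add, where the superscript restricts the levels of the rules.

We claim that $\rho\succ_\delta\rho'$ never holds for two rules of level $k$.
First observe that for each rule $\sigma$ of level at most $k$, some rule
$\theta$ of level $k$ satisfies $\theta\succcurlyeq_{\Delta_\sigma}\theta$.
Indeed, the commuting square of $\theta$ and $\sigma$ gives
$\theta\succcurlyeq_{\Delta_\sigma}\theta$ or
$\sigma\succ_{\Delta_\sigma}\theta$. If $\sigma$ has level $k$, take
$\theta=\sigma$. Otherwise take any $\theta$ of level $k$, for which the second
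alternative is impossible.

Now suppose $\rho\succ_\delta\rho'$ within level $k$. Continue from $\rho'$
through all rules of level $k$ and back to $\rho$, inserting the loops just
found. This yields a vector $\delta_0$ such that
\[
\rho\succ_{\delta_0+\sum_\sigma n_\sigma\Delta_\sigma}\rho
\]
for all $n_\sigma\in\N$, where $\sigma$ ranges over the rules of level at most
$k$. Since $\Q_i^{\leq k}$ adds, it cancels each of the four pairs of opposite
moves. So $8Z_{3-i}-Z_i$ is a non-negative combination of its displacements,
with coefficients that can be taken rational. The sum of these two vectors is
$7(Z_1+Z_2)$. We can thus choose the $n_\sigma$ so that
$\rho\succ_{\delta_1}\rho$ with $\delta_1\geq0$. For large $x$ this gives an
infinite chain $(\rho,x)\succ(\rho,x+\delta_1)\succ\cdots$, which is
impossible. The claim follows.

Mark the rules of level $k$. A decreasing valley for a local peak of
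$\Q_i^{\leq k}$ consists of $\Q_i$-steps, each weakly below a step of the peak.
It therefore lies within $\Q_i^{\leq k}$. By the claim, a marked step of the
valley is not strictly below a step of the peak. It can only be the middle step
of $(\star)$, weakly below a marked step. By Lemmas~\ref{lem:budget}
and~\ref{lem:descent}, both $\Q_1^{<k}$ and $\Q_2^{<k}$ add. As the empty
program does not add, this contradicts the choice of $k$.
\end{proof}

\subsection{On first-order programs}\label{sec:binary}

With binary predicates there is a simpler obstruction, in the spirit of the
homotopical finiteness condition of \citet{SOK94}. Let $\Prog$ be the CHR
program
\[
\begin{array}{c}
\textit{edge}(x,y)\,\backslash\,p(x)\simplif p(y)\qquad
\textit{edge}(x,y)\,\backslash\,p(y)\simplif p(x)\\
\textit{edge}(x,y)\,\backslash\,q(x)\simplif q(y)\qquad
\textit{edge}(x,y)\,\backslash\,q(y)\simplif q(x)\\
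\textit{exit}(x)\,\backslash\,p(x)\simplif q(x)
\end{array}
\]
The $p$ and $q$ atoms move independently and reversibly in a fixed graph. A $p$
atom can become a $q$ atom exactly when its connected component has an exit. So
$\Prog$ is confluent.

A first-order version of Theorem~\ref{thm:complete} would provide finitely many
reductions, conversions and critical diagrams, to be instantiated in every
context. Their lengths would be bounded. The next proposition excludes this for
any labeling.

\begin{proposition}\label{prop:binary}
There are no labeled rewrite $R$, constant $c\geq1$, map $\iota$ from
$\Prog$-states to $R$-objects, and map $\pi$ in the other direction with
$\pi\circ\iota=\mathrm{id}$, such that:
\begin{itemize}
\item $\pi$ sends each $R$-step to a $\Prog$-reduction of length at most $c$;
\item $\iota$ sends each $\Prog$-step to an $R$-conversion of length at most
$c$;
\item each local peak of $R$ has a valley $(\star)$ with sides of length at
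most $c$.
\end{itemize}
\end{proposition}

\begin{proof}
Take a path of $n$ edges with an exit at each end, where $2n+2>c(2c+2)$. The
states with one $p$ or $q$ atom on this path form a conversion class, which is
a cycle of length $2n+2$. Unroll the cycle into an infinite line, on which
$p$-segments and $q$-segments alternate. Each $q$-segment is closed under
reduction, so points in different $q$-segments are not joinable.

Let $\hat R$ be the rewrite on pairs $(a,\hat s)$, where $\hat s$ is a point of
the line above $\pi(a)$. It has a step $(a,\hat s)\to(b,\hat t)$, with the same
label, for each step $a\to b$ such that $\hat s$ and $\hat t$ are at distance
at most $c$. Every $R$-step lifts uniquely from either end, and $\hat R$-steps
project to reductions of the line. A local diagram has at most $2c+2$ steps, so
by the choice of $n$ it still closes when lifted. By Theorem~\ref{thm:dd},
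$\hat R$ is confluent.

Since $c^2+1<2n+2$, the conversion given for a step $s\to t$ lifts to a
conversion from $(\iota(s),\hat s)$ to $(\iota(t),\hat t)$ with $\hat s$ and
$\hat t$ adjacent. So all pairs $(\iota(s),\hat s)$ are convertible, and hence
joinable. By projection, any two points of the line are joinable, a
contradiction.
\end{proof}

\section{Conclusion}

We have shown that the confluence of a propositional CHR program can always be
proved from finitely many critical peaks, whether or not the program
terminates. It suffices to refine the program with auxiliary atoms and to label
steps by a linear weight. Rule labels alone cannot replace the weight, no
stable labeling can replace the auxiliary atoms, and no method based on bounded
diagrams is complete once binary predicates are allowed.

Three questions remain open. First, our complete criterion is
weight-decreasingness. We do not know whether rule-decreasingness, with both an
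inductive part and auxiliary atoms, is complete as well. Second, the proof
gives no bound on the size of the refinement, and a practical completion
procedure would need a guided choice of auxiliary atoms. Third, programs with
unary predicates and no function symbols lie between
Theorem~\ref{thm:complete} and Proposition~\ref{prop:binary}.

\begin{thebibliography}{99}

\bibitem[Abdennadher et~al.(1999)]{AFM99}
S.~Abdennadher, T.~Fr\"uhwirth, and H.~Meuss.
Confluence and semantics of constraint simplification rules.
\emph{Constraints} 4(2), 1999.

\bibitem[Cox et~al.(2011)]{CLS11}
D.~Cox, J.~Little, and H.~Schenck.
\emph{Toric Varieties}. American Mathematical Society, 2011.

\bibitem[Eilenberg and Sch\"utzenberger(1969)]{ES69}
S.~Eilenberg and M.-P.~Sch\"utzenberger.
Rational sets in commutative monoids.
\emph{Journal of Algebra} 13, 1969.

\bibitem[Endrullis et~al.(2020)]{EKO20}
J.~Endrullis, J.~W.~Klop, and R.~Overbeek.
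Decreasing diagrams for confluence and commutation.
\emph{Logical Methods in Computer Science} 16(1), 2020.

\bibitem[Endrullis et~al.(2027)]{EIR27}
J.~Endrullis, I.~Ivanov, and F.~van Raamsdonk.
Decreasing diagrams are complete for confluence.
\emph{Proc.\ ACM Program.\ Lang.} 11 (POPL), Article 49, 2027.
arXiv:2610.06368.

\bibitem[Fr\"uhwirth(2009)]{Fru09}
T.~Fr\"uhwirth.
\emph{Constraint Handling Rules}. Cambridge University Press, 2009.

\bibitem[Graver(1975)]{Gra75}
J.~E.~Graver.
On the foundations of linear and integer linear programming I.
\emph{Mathematical Programming} 9, 1975.

\bibitem[Haemmerl\'e(2012)]{Hae12}
R.~Haemmerl\'e.
Diagrammatic confluence for Constraint Handling Rules.
\emph{Theory and Practice of Logic Programming} 12(4--5), 2012.

\bibitem[Haemmerl\'e and Fages(2007)]{HF07}
R.~Haemmerl\'e and F.~Fages.
Abstract critical pairs and confluence of arbitrary binary relations.
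In \emph{RTA}, 2007.

\bibitem[Hardin(1989)]{Har89}
T.~Hardin.
Confluence results for the pure strong categorical logic CCL:
$\lambda$-calculi as subsystems of CCL.
\emph{Theoretical Computer Science} 65, 1989.

\bibitem[Hirokawa and Middeldorp(2011)]{HM11}
N.~Hirokawa and A.~Middeldorp.
Decreasing diagrams and relative termination.
\emph{Journal of Automated Reasoning} 47(4), 2011.

\bibitem[Nagele et~al.(2015)]{NFM15}
J.~Nagele, B.~Felgenhauer, and A.~Middeldorp.
Improving automatic confluence analysis of rewrite systems by redundant rules.
In \emph{RTA}, 2015.

\bibitem[van Oostrom(1994)]{vO94}
V.~van Oostrom.
Confluence by decreasing diagrams.
\emph{Theoretical Computer Science} 126(2), 1994.

\bibitem[van Oostrom(2008)]{vO08}
V.~van Oostrom.
Confluence by decreasing diagrams, converted.
In \emph{RTA}, 2008.

\bibitem[R\'edei(1965)]{Red65}
L.~R\'edei.
\emph{The Theory of Finitely Generated Commutative Semigroups}.
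Pergamon Press, 1965.

\bibitem[Squier et~al.(1994)]{SOK94}
C.~Squier, F.~Otto, and Y.~Kobayashi.
A finiteness condition for rewriting systems.
\emph{Theoretical Computer Science} 131, 1994.

\bibitem[Verma et~al.(2001)]{VRL01}
R.~Verma, M.~Rusinowitch, and D.~Lugiez.
Algorithms and reductions for rewriting problems.
\emph{Fundamenta Informaticae} 46(3), 2001.

\bibitem[Zankl et~al.(2015)]{ZFM15}
H.~Zankl, B.~Felgenhauer, and A.~Middeldorp.
Labelings for decreasing diagrams.
\emph{Journal of Automated Reasoning} 54(2), 2015.

\end{thebibliography}

\end{document}
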